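# The Price of Free Exploration: Matching PAC Bounds for Classes of Discounted MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polynomial factors, how the sample-complexity of exploration in discounted Markov Decision Processes (MDPs) depends on the difficulty of predicting transitions. A randomised policy can explore without ceasing to be near-optimal, but only at a rate $1/B$. The constant $B$ is explicit, and for long horizons it is exponential in the inverse relative accuracy. For every finite binary hypothesis class, the worst-case sample-complexity of narrow MDPs built from that class is, up to polynomial factors, the value of a prediction game in which abstaining costs $1$ and erring costs $B$.

It follows that KWIK learnability is necessary as well as sufficient for polynomial PAC bounds, and that PAC learning can be exponentially harder than regret minimisation. We also settle the $|S|\log|S|$ lower bound suggested by Lattimore and Hutter in their two-successor setting. It holds for deterministic policies and fails for randomised ones.

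## 1 Introduction

The PAC framework of Kakade (2003) judges a reinforcement learning algorithm by its *sample-complexity*, the number of time-steps at which its value is more than $\epsilon$ below optimal. For tabular MDPs with two known successors per action, Lattimore and Hutter (2012) showed that this is $|S\times A|/(\epsilon^2(1-\gamma)^3)$ up to logarithms. Zhang et al. (2021) removed the restriction for small $\epsilon$.

In large state spaces an algorithm must generalise. The standard route to a PAC bound is then to learn the transitions with a "knows what it knows" (KWIK) learner, which may abstain but may never err (Li et al., 2011). This is a strong demand. Conjunctions on $d$ bits can be learned with $d+1$ errors, but avoiding all errors takes exponentially many abstentions. For regret in contextual bandits and contextual MDPs, a learner that rarely errs is enough (Foster and Rakhlin, 2020; Levy et al., 2023). We ask whether it is also enough for PAC bounds.

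There is reason to hope so, because a randomised policy can try a bad action with small probability for ever without being charged. The obstacle is a feature of the criterion that Lattimore and Hutter used in their lower bound: a policy is charged for a mistake it is only *planning* to make. We compute how much this slows exploration.

Let $H:=1/(1-\gamma)$ and $X:=H/\epsilon$. The slowdown is a constant $B$ satisfying

$$B=\Theta(e^{X})\ \text{ if } H\ge 2X^3,\qquad\qquad \log B\sim\frac{\log^2X}{2\log(1/\gamma)}\ \text{ for fixed }\gamma.$$

Given any predictor of the transitions that abstains at most $u$ times and errs at most $m$ times, we prove a PAC bound of

$$\operatorname{poly}(H,X)\left(u+KB\left(m+\log\frac1\delta\right)\right).$$

Here $K$ is a width parameter, which is polynomial for contextual MDPs however many contexts there are. We also prove a lower bound, valid for all randomised policies, showing that this trade-off between $u$ and $m$ is optimal for *every* finite binary hypothesis class. The hard MDPs have two actions and three states per layer. They can have exponential sample-complexity even though small average regret is attainable in polynomially many steps.

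For tabular MDPs with two known successors, we show that deterministic policies have sample-complexity

$$\Omega\left(\frac{|S\times A|}{\epsilon^2(1-\gamma)^3}\log\frac{|S|(1-\gamma)}{\delta}\right),$$

while a randomised policy achieves $O(|S|+\log\frac1\delta)$ for fixed $A,\gamma,\epsilon$.

**Related work.** The lower bounds of Lattimore and Hutter (2012) and Lattimore et al. (2013) concern deterministic policies. That of Strehl et al. (2009) contains $\log|S|$, but covers a restricted class of policies and lacks the cubic horizon factor. Sukenik and Merlis (2026) distinguish randomised from deterministic algorithms for expected sample-complexity in bandits.

Hardness results based on exponentially many actions or paths (Abernethy et al., 2013; Krishnamurthy et al., 2016) apply to regret too. Dann et al. (2017) compare PAC and regret bounds in tabular MDPs, where both are polynomial. We know of no earlier super-polynomial separation that holds for randomised policies.

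Several ingredients are borrowed. The prediction game is due to Sayedi et al. (2010), and its game trees to Zhang and Chaudhuri (2016). Playing an action with probability inverse to its gap goes back to Abe and Long (1999). Deciding afresh at each step whether to keep exploring was used by Cohen et al. (2019) for asymptotic optimality. Width is a relative of coverability (Xie et al., 2023), and the one-sided feedback in our counter-example resembles apple tasting (Helmbold et al., 2000).

## 2 Notation

**General.** Logarithms are natural and $[\![\cdot]\!]$ is the indicator function. Throughout, $\gamma\in[1/2,1)$, $0<\epsilon<H$ and $\delta\le1/2$. We write $\operatorname{poly}(H,X)$ for a quantity bounded by a universal polynomial in $H$ and $X$. Note that $\gamma^H\ge1/4$. Constants are collected in Appendix D.

**Markov Decision Process.** The state space $S$ is countable, the action set is finite with $|A|\ge2$, and the reward $r:S\to[0,1]$ is known. A *pair* is an element $x=(s,a)$ of $S\times A$, and $p_x$ is its unknown next-state distribution. We write $V^*,Q^*$ for the optimal values and $\pi^*$ for an optimal stationary deterministic policy. The *gap* of $(s,a)$ is $V^*(s)-Q^*(s,a)$.

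**Policies and mistakes.** At time $t$ a policy draws a fresh random seed and chooses $a_t$ from the states and seeds seen so far. Let $\mathcal G_t$ be generated by $s_1,\dots,s_t$ and the seeds drawn before time $t$. Define

$$\Delta_t:=V^*(s_t)-\mathbf E\Big[\sum_{j\ge0}\gamma^jr(s_{t+j})\,\Big|\,\mathcal G_t\Big]=\mathbf E\Big[\sum_{j\ge0}\gamma^j\operatorname{gap}(s_{t+j},a_{t+j})\,\Big|\,\mathcal G_t\Big].\tag{1}$$

The equality follows by telescoping. Time-step $t$ is a *mistake* if $\Delta_t>\epsilon$, and the *regret* is $\sum_{t\le T}\Delta_t$. Policies that map state/action histories to distributions over actions are a special case, so our lower bounds cover them.

**Predictors.** A *model* $\hat p$ assigns to each pair either a distribution or the symbol $\bot$. Fix a tolerance $\eta$. A pair is *unknown* if $\hat p_x=\bot$, *wrong* if $\hat p_x$ is further than $\eta$ from $p_x$ in total variation, and *right* otherwise.

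A *predictor* holds a model that depends on the transitions fed to it so far. It *abstains* when fed an unknown pair and *errs* when fed a wrong one. It is *$(u,m,\delta)$-accurate* if, with probability at least $1-\delta$, it abstains at most $u$ times and errs at most $m$ times. This must hold for every adaptive choice of pairs, each fed with a freshly drawn successor.

**Hypothesis classes.** Let $\mathcal F$ be a finite set of at least two binary functions. In the prediction game an adversary fixes $f\in\mathcal F$ and presents inputs $c$. A deterministic learner predicts or abstains, and then sees $f(c)$. For $b\ge1$ let $W_b(\mathcal F)$ be the minimax value of

$$\#\text{abstentions}+b\cdot\#\text{errors}.$$

The optimal KWIK bound $W_\infty(\mathcal F)$ is the value when errors are forbidden. A learner whose worst-case cost is below $b$ never errs, so

$$\min\{W_\infty(\mathcal F),b\}\le W_b(\mathcal F)\le W_\infty(\mathcal F).\tag{2}$$

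A class of MDPs $\{M_f:f\in\mathcal F\}$ is *driven by $\mathcal F$* if every pair is of one of two kinds. Either its distribution is known, or it carries a known input $c$ and two known distributions with disjoint supports, of which $f(c)$ selects the true one.

A model is *$n$-narrow* if, from any state and for any $j$, at most $n$ states can be reached in exactly $j$ steps. A driven class is $n$-narrow if this holds under every labelling of the inputs.

## 3 Free Exploration

We first explain informally where $B$ comes from. Suppose the agent suspects that a reward is hidden behind an action whose apparent gap is $g\epsilon$. It can take that action with probability about $1/(1+g)$ and stay near-optimal even if the suspicion is false.

Now suppose the reward lies behind $k$ successive actions with apparent gaps $g_0\epsilon,\dots,g_{k-1}\epsilon$. A regret minimiser would toss one biased coin and, on success, commit to the whole journey. Under the PAC criterion this fails. After the first step the rest of the loss is planned, and the agent is charged for it. To avoid all charges it must toss a new coin at every step, so it arrives with probability about $\prod_j(1+g_j)^{-1}$.

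A hidden reward is worth at most $H=X\epsilon$. The journey therefore matters only if $\gamma^kX$ exceeds $\sum_j\gamma^jg_j$.

**Definition 1.** A *barrier* is a sequence $g_0,\dots,g_{k-1}\ge0$ with $k\ge0$. Its *margin* is $y:=\gamma^kX-\sum_{j<k}\gamma^jg_j$. Define

$$B:=\sup_{\text{barriers}}\ y\prod_{j<k}(1+g_j).$$

**Lemma 2.** *The following hold.*

1. *$X\le B\le e^{X-1}$, and $B\ge e^{X-3}$ if $H\ge2X^3$.*
2. *$B\ge\frac X8\left(\frac98\right)^{\lfloor\min\{H,X\}\rfloor}$. In particular, $B\ge(9/8)^H$ if $\epsilon=1$ and $H\ge24$.*
3. *For fixed $\gamma$, $\log B=(1+o(1))\log^2X/(2\log(1/\gamma))$ as $X\to\infty$.*

The proof is in Appendix C.

## 4 Hesitant Exploration Algorithm

The algorithm is usually greedy for its current model. Occasionally it starts an exploratory *run*, which it may abandon at any step. Define

$$\theta:=\frac{\epsilon}{16X},\qquad L:=\left\lceil H\log\frac H\theta\right\rceil,\qquad\rho:=\frac{\theta}{2HL},\qquad\frac1{\epsilon'}:=\frac1\epsilon+\frac1H .$$

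These satisfy

$$\gamma^LH\le\theta,\qquad \epsilon'+8\theta\le\epsilon,\qquad2\rho H^2\le\theta,\qquad(1-\rho)^{2L}\ge\tfrac{15}{16}.\tag{3}$$

Unknown pairs are valued optimistically, as in the KWIK-Rmax algorithm of Li et al. (2011):

$$\hat Q(s,a):=\begin{cases}r(s)+\gamma H&\text{if }(s,a)\text{ is unknown,}\\ r(s)+\gamma\,\hat p_{s,a}\cdot\hat V&\text{otherwise.}\end{cases}$$

Here $\hat V(s):=\max_a\hat Q(s,a)\in[0,H]$. The apparent gap is $\hat g(s,a):=\hat V(s)-\hat Q(s,a)$.

A path of pairs $x_0,\dots,x_j$ with $j<L$ is *affordable* if it contains no unknown pair and

$$\sum_{i\le j}\gamma^i\hat g(x_i)\le\gamma^{j+1}H-\theta .$$

Prefixes of affordable paths are affordable. For a set $Z$ of pairs, let $E_Z$ be the event that some initial segment of the trajectory is affordable and ends in $Z$. We write $P^\pi_s$ and $\hat P^\pi_s$ for the laws of policy $\pi$ started at $s$ in the true MDP and in the model. In the model, trajectories stop at unknown pairs.

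**Definition 3.** A model has *width $K$* if for each state $s$ there are deterministic, possibly non-stationary policies $q_1,\dots,q_K$, called *scouts*, such that

$$\hat P^\pi_s(E_Z)\le\sum_{i=1}^K\hat P^{q_i}_s(E_Z)$$

for every set $Z$ and every stationary policy $\pi$.

**Assumption 4.** Every model the predictor can hold has width $K$, and $\eta\le\theta/(4KLH)$.

The assumption is removed in Section 6. It holds with small $K$ for narrow models and for *contextual MDPs*. In a contextual MDP, time is divided into rounds of fixed length. A state consists of a context, a position in the round and one of $n$ local states. The context is constant within a round. At the end of a round the local state is reset, and the next context is drawn from a distribution depending only on the current context.

**Lemma 5.** *A model has width $nL|A|$ if it is $n$-narrow, or if it is a contextual MDP with $n$ local states and no unknown pairs.*

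The proof is in Appendix C.

> **Algorithm 1 (Hesitant Exploration).** At each time-step $t$:
>
> 1. With probability $\rho$, cancel any current run and start a new one, using a uniformly chosen scout for $s_t$.
> 2. If a run is in progress, let $a$ be the action its scout proposes. With probability $1/(1+\hat g(s_t,a)/\epsilon')$ set $a_t=a$. Otherwise abandon the run.
> 3. If no run is in progress, choose $a_t$ with $\hat g(s_t,a_t)=0$.
> 4. Play $a_t$ and observe $s_{t+1}$. End the run if it has lasted $L$ steps.
> 5. With probability $\rho$, feed $(s_t,a_t,s_{t+1})$ to the predictor, adopt its new model and end any run.

## 5 Upper PAC Bounds

Define $p_2:=\rho\theta/(2H)$ and $p_1:=\rho p_2/(50KXB)$.

**Theorem 6.** *Let the predictor be $(u,m,\delta)$-accurate and let Assumption 4 hold. With probability at least $1-3\delta$, Algorithm 1 makes at most*

$$2L\left(\frac{m+\log\frac1\delta}{p_1}+\frac{u+m+\log\frac1\delta}{p_2}\right)\le\operatorname{poly}(H,X)\left(u+KB\left(m+\log\frac1\delta\right)\right)$$

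*mistakes.*

**Corollary 7.** *For every $n$-narrow class driven by $\mathcal F$, some policy makes at most*

$$\operatorname{poly}(H,X)\,n|A|\,W_B(\mathcal F)\log\frac1\delta$$

*mistakes with probability at least $1-\delta$ in each MDP of the class.*

For regret, the factor $B$ disappears.

**Theorem 8.** *Let the predictor be $(u,m,0)$-accurate and let Assumption 4 hold. If step 2 of Algorithm 1 is changed so that runs are never abandoned, then for all $T$,*

$$\mathbf E\sum_{t\le T}\Delta_t\le\epsilon T+\operatorname{poly}(H,X)\,(u+Km).$$

**Proof overview.** The model need not be optimistic, so it can cause a mistake in two ways.

1. It may underestimate the current state. Then a wrong pair lies on an affordable path, and a scout finds it at a rate of order $1/(KB)$.
2. It may misdescribe what the algorithm is about to do. Then an unknown or wrong pair is met at a polynomial rate.

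The predictor's guarantee limits how often either can happen.

**The frozen continuation.** The *frozen continuation* from time $t$ is the process obtained by forcing all coins in steps 1 and 5 to fail from time $t$ on. It keeps the current model, finishes or abandons the current run, and is greedy afterwards. Let $\kappa_t$ be the probability, given $\mathcal G_t$, that it plays a pair that is not right within its first $L$ steps.

Call $t$ *pessimistic* if $V^*(s_t)-\hat V(s_t)>4\theta$, and *exposed* if $\kappa_t>\theta/H$. Both events are $\mathcal G_t$-measurable.

**Analysis.** We use three lemmas.

**Lemma 9.** *If $t$ is neither pessimistic nor exposed, then $\Delta_t\le\epsilon$.*

**Lemma 10.** *If $t$ is pessimistic, then given $\mathcal G_t$ the predictor errs during $[t,t+L)$ with probability at least $p_1$.*

**Lemma 11.** *If $t$ is exposed, then given $\mathcal G_t$ the predictor errs or abstains during $[t,t+L)$ with probability at least $p_2$.*

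We derive the main results first and then prove the lemmas.

**Proof of Theorem 6.** Let $t_1$ be the first pessimistic time, and $t_{i+1}$ the first one at or after $t_i+L$. Let $I_i$ indicate an error during $[t_i,t_i+L)$, with $I_i:=1$ if $t_i=\infty$. By Lemma 10,

$$\mathbf E\exp\Big(-\sum_{i\le N}I_i\Big)\le\big(1-p_1(1-e^{-1})\big)^N\le e^{-Np_1/2}.$$

For $N:=\lceil2(m+\log\frac1\delta)/p_1\rceil$, Markov's inequality gives $\sum_{i\le N}I_i>m$ with probability at least $1-\delta$. If this holds and the predictor errs at most $m$ times, then $t_N=\infty$. There are then at most $L(N-1)$ pessimistic times.

The same argument with Lemma 11, $p_2$ and $u+m$ bounds the number of exposed times. A union bound over these two events and the predictor's guarantee, together with Lemma 9, completes the proof. ∎

**Proof of Corollary 7.** Use an optimal learner for $W_B(\mathcal F)$ as the predictor. A transition from a pair with input $c$ reveals $f(c)$, so it can be passed to the learner. This predictor is $(W_B,W_B/B,0)$-accurate for every $\eta$. Its models are $n$-narrow, so Lemma 5 gives $K=nL|A|$.

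If $W_B\ge B$, apply Theorem 6 with confidence $\delta/3$. If $W_B<B$, no model contains a wrong pair, since feeding that pair would cost $B$. By Lemma 10 there are then no pessimistic times, and only the second term in Theorem 6 remains. Since $W_B\ge1$, the bound follows. ∎

**Proof of Lemma 9.** Index the frozen continuation from $0$, with pairs $x_j=(s_j,a_j)$. We first claim that

$$\mathbf E\sum_{j\ge0}\hat g(x_j)\le\epsilon'.\tag{4}$$

Use a potential equal to $\epsilon'$ while a run is in progress and $0$ otherwise. Suppose the scout proposes an action with apparent gap $g$. The expected gap paid plus the expected new potential is at most $(g+\epsilon')/(1+g/\epsilon')=\epsilon'$. Greedy steps pay nothing. This proves (4).

Let $\sigma$ be the smaller of $L$ and the first index whose pair is not right. For $j<\sigma$,

$$r(s_j)+\gamma\,p_{x_j}\cdot\hat V\ge\hat V(s_j)-\hat g(x_j)-\eta H .$$

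Multiply by $\gamma^j$, sum and take expectations. Using (4) and $\eta H^2\le\theta$ gives

$$\mathbf E\sum_{j<\sigma}\gamma^jr(s_j)\ge\hat V(s_0)-\epsilon'-\theta-\mathbf E\big[\gamma^\sigma\hat V(s_\sigma)\big].$$

The last expectation is at most $H\kappa_t+\gamma^LH\le2\theta$.

Couple the algorithm with the frozen continuation until a coin in step 1 or 5 succeeds. Their states after $j$ steps differ with probability at most $2\rho j$. Their values therefore differ by at most $\sum_j2\rho j\gamma^j\le2\rho H^2\le\theta$. Since $t$ is not pessimistic, $\Delta_t\le\epsilon'+8\theta\le\epsilon$. ∎

**Proof of Lemma 10.** Let $s:=s_t$ and let $Z$ be the set of wrong pairs. On a trajectory $x_0,x_1,\dots$ from $s$, let $\tau$ be the first index whose pair is not right. Affordability passes to prefixes, so $E_Z$ occurs exactly when $\tau<L$, the pair $x_\tau$ is wrong and $x_0,\dots,x_\tau$ is affordable.

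*The optimal policy finds an affordable path.* Put $D:=V^*-\hat V\le H$. For any state $z$ and $x=(z,\pi^*(z))$,

$$D(z)+\hat g(x)=Q^*(x)-\hat Q(x)\le\begin{cases}\gamma\,p_x\cdot D+\eta H&\text{if $x$ is right,}\\0&\text{if $x$ is unknown,}\\ \gamma H&\text{if $x$ is wrong.}\end{cases}$$

Unroll this along $\pi^*$ for at most $L$ steps, stopping at $\tau$. We obtain $D(s)\le\mathbf EY+\eta H^2+\gamma^LH$, where

$$Y:=[\![\tau<L\text{ and }x_\tau\in Z]\!]\Big(\gamma^{\tau+1}H-\sum_{i\le\tau}\gamma^i\hat g(x_i)\Big).$$

Since $D(s)>4\theta$, we have $\mathbf EY>2\theta$. Since $Y\le H$, it follows that $P(Y\ge\theta)\ge\theta/H$. The event $Y\ge\theta$ implies $E_Z$, so

$$P^{\pi^*}_s(E_Z)\ge\theta/H.\tag{5}$$

*The scouts find one too.* The event $E_Z$ depends on fewer than $L$ transitions, all from right pairs. By coupling, its probabilities in the model and in the true MDP differ by at most $L\eta$ under any policy. Assumption 4 and (5) give

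$$\sum_{i=1}^KP^{q_i}_s(E_Z)\ge\frac\theta H-(K+1)L\eta\ge\frac{\theta}{2H}.\tag{6}$$

*The run survives.* On an affordable path $x_0,\dots,x_j$, the numbers $\hat g(x_i)/\epsilon$ form a barrier with margin at least $\theta/\epsilon=1/(16X)$. By Definition 1,

$$\prod_{i\le j}\Big(1+\frac{\hat g(x_i)}{\epsilon}\Big)\le16XB.$$

Affordability also gives $\sum_{i\le j}\hat g(x_i)\le H$. Since $1+g/\epsilon'\le(1+g/\epsilon)e^{g/H}$, all coins in step 2 along the path succeed with probability at least $1/(16eXB)$.

The predictor errs if a run starts at $t$, survives to a wrong pair and feeds that pair, with no other coin in steps 1 and 5 succeeding in between. By (3) and (6), this has probability at least

$$\rho^2\cdot\frac{15}{16}\cdot\frac{\theta}{2HK}\cdot\frac1{16eXB}\ge p_1.$$ ∎

**Proof of Lemma 11.** With probability $\kappa_t$, the frozen continuation reaches a first pair that is not right within $L$ steps. The coins in steps 1 and 5 are independent of that continuation. The coin that feeds this pair is the first of them to succeed with probability at least $\frac{15}{16}\rho$. Finally, $\frac{15}{16}\rho\kappa_t\ge p_2$. ∎

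**Proof of Theorem 8.** Without abandonment, Lemma 11 is unchanged and Lemma 10 holds with $Bp_1$ in place of $p_1$. Each error or abstention lies in at most $L$ windows $[t,t+L)$. The expected numbers of pessimistic and exposed times are therefore at most $Lm/(Bp_1)$ and $L(u+m)/p_2$. Each contributes at most $H$ to the regret.

A run is in progress at the start of a given step with probability at most $\rho L$, which contributes at most $H\rho L=\theta/2$ per step. At all remaining times the sum in (4) is zero, so the proof of Lemma 9 gives $\Delta_t\le8\theta$. Since $9\theta\le\epsilon$, the result follows. ∎

## 6 Eliminating the Assumption

Without any structure, we can use scouts that ignore the model.

**Theorem 12.** *Let the scouts be the $K=|A|^L$ action sequences of length $L$. Then Theorems 6 and 8 hold without Assumption 4, for any $\eta\le\theta/H^2$.*

**Proof.** Apart from $\eta H^2\le\theta$, the assumption was used only to obtain (6). The event $E_Z$ is a disjoint union of finite paths. Each such path that $\pi^*$ can follow has the same probability under a scout beginning with the same actions. Hence $\sum_iP^{q_i}_s(E_Z)\ge P^{\pi^*}_s(E_Z)$, and (5) gives (6). ∎

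Our first application is to finite classes of stochastic models.

**Corollary 13.** *Suppose the true MDP is one of $N$ known MDPs. Some policy makes at most $\operatorname{poly}(H,X)|A|^LB\log(N/\delta)$ mistakes with probability at least $1-\delta$. If the MDPs are contextual, with a common round structure and $n$ local states, then $|A|^L$ may be replaced by $(n|A|)^3$.*

**Proof.** Predict with the posterior mean under the uniform prior. We use a standard Hellinger argument (see Hutter and Muchnik, 2007). For the $i$th transition fed, let $\xi_i$ and $\mu_i$ be the predicted and true distributions and $z_i$ the successor. Put $h_i:=\sum_z(\sqrt{\xi_i(z)}-\sqrt{\mu_i(z)})^2$.

The products $\prod_{i\le j}e^{h_i/2}\sqrt{\xi_i(z_i)/\mu_i(z_i)}$ form a nonnegative supermartingale, and $\prod_{i\le j}\xi_i(z_i)/\mu_i(z_i)\ge1/N$. Ville's inequality gives $\sum_ih_i\le\log(N/\delta^2)$ with probability at least $1-\delta$. Each error has $h_i\ge\eta^2$, so we may take $u=0$ and $m=\eta^{-2}\log(N/\delta^2)$.

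Now apply Theorem 12 with $\eta=\theta/H^2$. In the contextual case the posterior mean is itself contextual, so we may instead apply Lemma 5 and Theorem 6 with $\eta=\theta/(4KLH)$. ∎

Taking states to be histories, this includes non-Markov environments, for which the bound of Lattimore et al. (2013) is $N\log^2N$.

The second application uses abstentions and errors together.

**Theorem 14.** *Suppose $S$ is finite and each pair has two known possible successors. Some randomised policy makes at most*

$$\operatorname{poly}(H,X)\left(|S\times A|\log|A|+|A|^LB\log\frac1\delta\right)$$

*mistakes with probability at least $1-\delta$.*

**Proof.** Put $\eta:=\theta/H^2$, $K:=|A|^L$ and $n_0:=\lceil\eta^{-2}\log(KB)\rceil$. The predictor abstains on a pair until it has been fed $n_0$ times, and then uses the empirical frequency. Thus $u=n_0|S\times A|$, where $\log(KB)\le L\log|A|+X$ by Lemma 2.

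Draw the successors to be fed for each pair in advance, independently across pairs. Let $Y_x$ count the sample sizes $j\ge n_0$ at which the estimate for $x$ is wrong. The number of errors is at most $\sum_xY_x$. If $Y_x>0$, then $Y_x$ is at most the last such $j$. Hoeffding's inequality therefore gives

$$\mathbf Ee^{\eta^2Y_x}\le1+\sum_{j\ge n_0}e^{\eta^2j}\cdot2e^{-2\eta^2j}\le1+\frac4{\eta^2KB}.$$

By independence and Markov's inequality, we may take

$$m=\frac{4|S\times A|}{\eta^4KB}+\frac1{\eta^2}\log\frac1\delta .$$

Apply Theorem 12 and rescale $\delta$. ∎

## 7 Lower PAC Bounds

The first lower bound matches Corollary 7 for every hypothesis class.

**Theorem 15.** *Let $X\ge24$. For every $\mathcal F$ there is a $3$-narrow class of finite MDPs driven by $\mathcal F$, with two actions and at most two successors per pair, having the following property. For every randomised policy there is an $f\in\mathcal F$ such that, with probability at least $1/7$, the policy makes at least*

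$$\frac{W_B(\mathcal F)}{7200X^2}$$

*mistakes in $M_f$.*

**Corollary 16 (KWIK is necessary).** *Let $(\mathcal F_d)$ be a sequence of hypothesis classes. The $n$-narrow classes driven by $\mathcal F_d$ admit PAC bounds polynomial in $d,n,|A|,H,1/\epsilon$ and $1/\delta$ if and only if $W_\infty(\mathcal F_d)$ is polynomially bounded in $d$.*

**Proof.** Sufficiency follows from Corollary 7 and (2). For necessity, take $\epsilon=1$, $\delta=1/8$ and $H=\max\{24,\log_{9/8}W_\infty\}$. Lemma 2 gives $B\ge W_\infty$, so $W_B=W_\infty$ by (2). A polynomial PAC bound and Theorem 15 then give $W_\infty\le\operatorname{poly}(d,\log W_\infty)$. Hence $W_\infty\le\operatorname{poly}(d)$. ∎

**Corollary 17 (Separation from regret).** *Let $X\ge24$. There is a class of MDPs for which both of the following hold.*

1. *Every policy makes at least $B/(7200X^2)$ mistakes with probability at least $1/7$ in some member of the class.*
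2. *For each $\epsilon_1\in(0,H)$, some policy has expected regret at most $\epsilon_1T+\operatorname{poly}(H,H/\epsilon_1)$ in every member, for all $T$.*

*The first bound is exponential in $H$ when $\epsilon=1$, and is $\Omega(e^X/X^2)$ when $H\ge2X^3$.*

**Proof.** Let $\mathcal F$ consist of the zero function and the indicators of $\lceil B\rceil$ distinct points. Under the zero function a KWIK learner must abstain on each point, so $W_B(\mathcal F)\ge B$ by (2). Predicting zero until a one is seen gives $u=0$ and $m=1$. Apply Theorem 15, and then Theorem 8 with accuracy $\epsilon_1$. ∎

The second lower bound concerns tabular MDPs.

**Theorem 18.** *There is a universal $c_1>0$ such that the following holds whenever $X\ge1024$ and $|S|\ge168H$. For every deterministic policy there is an MDP, with two known possible successors per pair, in which the policy makes at least*

$$\frac{c_1|S\times A|}{\epsilon^2(1-\gamma)^3}\log\frac{|S|(1-\gamma)}\delta$$

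*mistakes with probability greater than $\delta$.*

When also $|S|\ge H^2$, this is the $|S|\log|S|$ bound suggested by Lattimore and Hutter (2012). By Theorem 14, neither $|S|\log|S|$ nor $|S|\log\frac1\delta$ is a lower bound for randomised policies in this setting as $|S|\to\infty$.

The proofs are in Appendices A and B. Here we describe the MDPs used for Theorem 15.

**Counter-example.** Fix a barrier $g_0,\dots,g_{k-1}$ with $k\ge1$ and margin at least $4$. A *round* lasts $\ell:=k+L$ steps. It has chain states $0,\dots,k-1$ with reward $0$, and lane states $\oplus_j$ and $\ominus_j$ for $1\le j<\ell$, with rewards $1$ and $0$ respectively. Lanes move forward regardless of the action. Put

$$U_j:=H(1-\gamma^{\ell-j}),\qquad v_j:=\epsilon\sum_{i=j}^{k-1}\gamma^{i-j}g_i .$$

Thus $U_j$ is the value of $\oplus_j$ within the round. The round starts in chain state $0$, and chain state $j$ has two actions.

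- *Quit* leads to $\oplus_{j+1}$ with probability $v_j/(\gamma U_{j+1})$, and otherwise to $\ominus_{j+1}$. Its value within the round is $v_j$.
- *Advance* leads to $j+1$ if $j<k-1$. From $k-1$ it leads to $\oplus_k$ if the round is *open*, and to $\ominus_k$ if it is *closed*. Advancing from $k-1$ is called *crossing*.

The margin condition and $U_k\ge H-\epsilon$ give

$$\gamma^jv_j\le v_0\le\gamma^kU_k-3\epsilon.\tag{7}$$

Since $\gamma^kU_k\le\gamma^{j+1}U_{j+1}$, the quit probabilities are at most $1$.

A *stage* consists of $R$ consecutive copies of the round, where $R$ is $B$ up to a polynomial factor. The stage carries an input $c$. The label $f(c)$ decides whether all its rounds are open or all are closed, and also which stage comes next.

**Intuition.** The agent learns the label during a stage only by crossing. If it makes sure of crossing, it is likely to make a mistake when the stage is closed. This plays the role of an abstention. If it does not cross, it makes a mistake in most rounds when the stage is open. This plays the role of an error, and is about $R$ times as costly.

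## 8 Conclusion

**Summary.** Under the PAC criterion a prediction error costs $B$ times as much as an abstention, up to polynomial factors, while under regret the two costs are comparable. This explains why polynomial PAC bounds with generalisation need learners that know what they know, even in narrow MDPs. It also shows that randomisation changes the dependence of tabular sample-complexity on $|S|$ and $\delta$.

**Limitations.** The polynomial factors are not optimised. The upper bound allows arbitrary stochastic transitions, but the matching lower bound is for binary hypothesis classes and takes the worst case over the MDPs they drive. The exact tabular rate for randomised policies, up to constant factors, remains open.

**Running time.** Our results are statistical. Computing scouts requires planning under a budget, and we have not analysed its cost.

## A Proof of Theorem 15

We first choose the barrier and then the arrangement of the stages.

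**Lemma 19.** *If $X\ge24$, there is a barrier with $k\ge1$, $g_{k-1}\ge1$, margin at least $4$, and*

$$\Pi:=\prod_{j<k}(\gamma+g_j)\ge\max\left\{8,\frac{B}{e^4X^2}\right\}.$$

**Proof.** Take a barrier attaining at least $B/2$ in Definition 1. Let $y_j$ be the margin of its suffix starting at $j$. Then $y_j=\gamma y_{j+1}-g_j$ and $0<y_0\le\dots\le y_k=X$. Let $J$ be the first index with $y_J\ge5$. We claim that

$$\prod_{j\ge J}(1+g_j)\ge\frac{B}{4e^4X}.$$

If $J=0$, this follows from $y_0\le X$. Otherwise, apply (8) from Appendix C with $y_{J-1}$ in place of $X$ to get $y_0\prod_{j<J-1}(1+g_j)\le e^4$. Also $1+g_{J-1}\le2X$, which proves the claim.

If the suffix starting at $J$ is nonempty, keep only that suffix and add $1$ to its last entry. Its margin is at least $4$, so its length $k$ satisfies $\gamma^k\ge4/X$. Since $\gamma+g\ge\gamma(1+g)$, it has $\Pi\ge B/(e^4X^2)$.

If the suffix is empty or this $\Pi$ is below $8$, then $B/(e^4X^2)\le8$. In that case use the single entry $g_0=8$, whose margin is $\gamma X-8\ge4$. ∎

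Fix this barrier and put $R:=\lfloor\Pi/8\rfloor$. Since $\Pi\le B/4$, we have $1\le R\le B$. Also $R\ge\Pi/16\ge B/(900X^2)$.

The next lemma gives a weighted form of the extended mistake trees of Zhang and Chaudhuri (2016).

**Lemma 20.** *There is a finite binary tree with the following properties. Each internal node carries an input. Its two edges carry the two labels, one with weight $1$ and the other with weight $R$. Every root-to-leaf path is consistent with some $f\in\mathcal F$ and has total weight at least $W_R(\mathcal F)$.*

**Proof.** Write $W:=W_R$ and induct on nonempty subsets $\mathcal U\subseteq\mathcal F$. If $W(\mathcal U)=0$, use a single leaf. If a proper subset has the same value, use its tree. Otherwise every proper subset has strictly smaller value.

For an input that splits $\mathcal U$, name the two parts so that $W(\mathcal U^+)\ge W(\mathcal U^-)$. We claim that some splitting input satisfies both

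$$W(\mathcal U)\le1+W(\mathcal U^+)\qquad\text{and}\qquad W(\mathcal U)\le R+W(\mathcal U^-).$$

Suppose not. Consider the learner that predicts the common label until the first splitting input. There it abstains if the first inequality fails, and otherwise predicts the label of $\mathcal U^+$. It then continues optimally. In every case its cost is strictly below $W(\mathcal U)$. There are finitely many splits, so this contradicts the definition of $W(\mathcal U)$.

Put such an input at the root. Attach the tree for $\mathcal U^+$ by the edge of weight $1$, and the tree for $\mathcal U^-$ by the edge of weight $R$. ∎

Give each internal node a stage. The stage is closed if $f(c)$ selects the edge of weight $1$, and open if it selects the edge of weight $R$. After the stage the agent moves to the selected child. At a leaf, a closed round is repeated for ever. This class is driven by $\mathcal F$ and is $3$-narrow.

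Actions affect neither the length of a round nor the state that follows it. Gaps can therefore be computed within the round. In a closed round $v_j=\epsilon g_j+\gamma v_{j+1}$ with $v_k=0$. Thus quitting is optimal, and advancing from $j$ has gap $\epsilon g_j$.

**Lemma 21.** *Given the past, the probability that a policy crosses in a closed round without making a mistake in that round is at most $2/\Pi$.*

**Proof.** When the agent is in chain state $j$ at time $t$, define

$$\Lambda_j:=\mathbf E\Big[\sum_{i=j}^{k-1}\gamma^{i-j}g_i\,[\![\text{it advances from $i$ in this round}]\!]\,\Big|\,\mathcal G_t\Big].$$

Let $\beta_j$ be the conditional probability of crossing with no mistake in states $j,\dots,k-1$. By (1), $\epsilon\Lambda_j\le\Delta_t$. Hence $\beta_j=0$ unless $\Lambda_j\le1$.

Put $C_j:=2/\prod_{i\ge j}(\gamma+g_i)$. We prove $\beta_j\le C_j\min\{\Lambda_j,1\}$ by backward induction. By the previous observation it suffices to show $\beta_j\le C_j\Lambda_j$.

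For $j=k-1$ we have $\beta_j\le\Lambda_j/g_j\le C_j\Lambda_j$, since $g_{k-1}\ge1$. For smaller $j$, the induction hypothesis gives

$$\beta_{j+1}\le C_{j+1}\min\{\Lambda_{j+1},1\}\le C_{j+1}\frac{g_j+\gamma\Lambda_{j+1}}{g_j+\gamma}=C_j(g_j+\gamma\Lambda_{j+1}).$$

Multiply by the indicator of advancing from $j$ and take conditional expectations. This gives $\beta_j\le C_j\Lambda_j$. Hence $\beta_0\le C_0=2/\Pi$. ∎

**Proof of Theorem 15.** Fix a policy. We choose a path from the root, one label at a time. Given the earlier labels, let $q$ be the probability that the policy crosses at least once in the current stage. This does not depend on the current or later labels, because the trajectory up to the first crossing does not.

*If $q\ge1/2$, make the stage closed.* By Lemma 21, the probability of crossing in a round without a mistake is at most $2R/\Pi\le1/4$. The stage therefore contains a mistake with probability at least $1/4$.

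*If $q<1/2$, make the stage open.* Let $\zeta_i$ be the conditional probability, at the start of round $i$, of crossing in that round. By (7), $\Delta_t\ge3\epsilon(1-\zeta_i)$ at that time. The round therefore begins with a mistake if $\zeta_i<2/3$. Moreover,

$$P(\text{no earlier crossing and }\zeta_i\ge2/3)\le\tfrac32\,P(\text{the first crossing is in round }i).$$

Hence each round begins with a mistake with probability at least $1-\frac32q\ge\frac14$.

Let $f$ be consistent with the resulting path, and let $w\ge W_R(\mathcal F)$ be the weight of the path. Let $Y$ be the number of closed stages containing a mistake plus the number of open rounds beginning with one. Then $Y\le w$ and $\mathbf EY\ge w/4$, so $P(Y\ge w/8)\ge1/7$. Finally,

$$w\ge W_R(\mathcal F)\ge\frac RB\,W_B(\mathcal F)\ge\frac{W_B(\mathcal F)}{900X^2}.$$ ∎

## B Proof of Theorem 18

We combine the bandits of Mannor and Tsitsiklis (2004) with the delay of Lattimore and Hutter (2012). The delay is made deterministic, so that a policy cannot use it as a source of randomness.

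**Construction.** Let $h:=\lceil H\rceil$ and $d:=\lceil\log_2h\rceil$. A *gadget* begins with a corridor of $h$ states, which leads to the root of a complete binary tree of depth $d$. In the tree one action goes left and all others go right.

Each action at each leaf is an *arm*, so there are $J:=2^d|A|\ge H|A|$ arms. An arm leads at random to one of two lanes of $h$ states. One lane has reward $1$ throughout, and all other rewards are $0$. The *mean* of an arm is its probability of reaching the rewarding lane. Both lanes lead to the next gadget.

A gadget has fewer than $7h$ states. Arrange $G:=\lfloor|S|/(7h)\rfloor\ge16$ gadgets in a cycle, leaving any remaining states unreachable.

Put $\lambda:=128/X\le1/8$. For $\phi\in\{1,\dots,J\}^G$, define $M_\phi$ as follows. In gadget $i$, arm $1$ has mean $\frac12+\lambda$. If $\phi_i\ne1$, arm $\phi_i$ has mean $\frac12+2\lambda$. All other arms have mean $\frac12$. Thus $\phi_i$ is the unique best arm.

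**Each bad pull costs $h$ mistakes.** The lanes are at most $h+d+1\le3H$ steps from any corridor state, and the rewarding lane is worth more than $H/2$. For a deterministic policy, the next arm is already determined on entering the corridor. If that arm is suboptimal, then throughout the corridor

$$\Delta_t>\gamma^{3H}\lambda H/2\ge\lambda H/128=\epsilon.$$

**Counting bad pulls.** Suppose that in every $M_\phi$ the policy makes at most $N$ mistakes with probability at least $1-\delta$. Put $T:=\lfloor N/h\rfloor$. Let $E_\phi$ be the event that at most $T$ pulls are suboptimal for $\phi$, so that $P_\phi(E_\phi)\ge1-\delta\ge1/2$. These events are disjoint, because every gadget is visited infinitely often.

Suppose $\phi_i=1$, and let $\phi'$ be obtained by changing $\phi_i$ to $a\ne1$. Let $N_{i,a}$ count the pulls of arm $a$ in gadget $i$ among the first $T+1$ pulls that are suboptimal for $\phi$. Stop the trajectory after the $(T+1)$th such pull, if it occurs.

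By the chain rule, the relative entropy between the stopped laws under $\phi$ and $\phi'$ is

$$\mathbf E_\phi N_{i,a}\cdot\operatorname{kl}\big(\tfrac12,\tfrac12+2\lambda\big)\le16\lambda^2\,\mathbf E_\phi N_{i,a},$$

where $\operatorname{kl}$ is the Bernoulli relative entropy. The stopped trajectory determines $E_\phi$. Data processing and the inequality $\operatorname{kl}(p,q)\ge p\log\frac1q-\log2$ give

$$P_{\phi'}(E_\phi)\ge\tfrac14\exp\big(-32\lambda^2\,\mathbf E_\phi N_{i,a}\big).$$

Let $\nu$ be the product prior in which $\phi_i$ equals $1$ with probability $1/2$ and is otherwise uniform on the other arms. Then $\nu(\phi')=\nu(\phi)/(J-1)$. By disjointness,

$$\delta\ge\sum_{\phi'}\nu(\phi')\sum_{\phi\ne\phi'}P_{\phi'}(E_\phi)\ge\frac14\sum_\phi\sum_{i:\phi_i=1}\sum_{a\ne1}\frac{\nu(\phi)}{J-1}\exp\big(-32\lambda^2\,\mathbf E_\phi N_{i,a}\big).$$

The weights $\nu(\phi)/(J-1)$ in the last sum total $G/2$, and $\sum_{i,a}N_{i,a}\le T+1$ for each $\phi$. Jensen's inequality yields

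$$\delta\ge\frac G8\exp\left(-\frac{64\lambda^2(T+1)}{G(J-1)}\right),\qquad\text{so}\qquad T+1\ge\frac{G(J-1)}{64\lambda^2}\log\frac G{8\delta}.$$

The right side exceeds $2$, so $T$ is at least half of it. Now use $N\ge HT$, $G\ge|S|/(21H)$, $J-1\ge H|A|/2$ and $G/(8\delta)\ge4$. This gives

$$N=\Omega\left(|S\times A|\,HX^2\log\frac{|S|}{H\delta}\right)$$

with a universal constant. Since $HX^2=H^3/\epsilon^2$, the theorem follows. ∎

## C Technical Results

**Proof of Lemma 2.** *Part 1.* The empty barrier gives $B\ge X$. A barrier with margin $y>0$ satisfies $\sum_jg_j\le\gamma^{-k}\sum_j\gamma^jg_j\le X-y$. Hence

$$y\prod_{j<k}(1+g_j)\le ye^{X-y}\le e^{X-1}.\tag{8}$$

This argument is valid with any positive number in place of $X$.

Now let $H\ge2X^3$. We may assume $X\ge2$, since otherwise $B\ge X$ suffices. Take $k=\lceil X^2\rceil$ and $g_j=(X-2)/k$. Then $\gamma^k\ge1-k/H\ge1-1/X$, so the margin is at least $1$. Since $\log(1+z)\ge z-z^2/2$, the product is at least $e^{X-5/2}$.

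*Part 2.* Take $k=\lfloor\min\{H,X\}\rfloor$ and $g_j=1/8$. The margin is at least $X/4-k/8\ge X/8$.

*Part 3.* Put $\alpha:=\log(1/\gamma)$. For $\lambda>0$ and $g\ge0$,

$$\log(1+g)\le\lambda g+\max\{0,\log(1/\lambda)\}.$$

Apply this to $g_j$ with $\lambda_j:=\gamma^{j-k}/X$. A positive margin implies $\sum_j\lambda_jg_j\le1$. Therefore

$$\log B\le\log X+1+\sum_{i\ge1}\max\{0,\log X-i\alpha\}\le\log X+1+\frac{\log^2X}{2\alpha}.$$

For the lower bound, take $k=\lfloor\alpha^{-1}\log X\rfloor$ and $g_j=\gamma^{-j}/(2k)$. The margin is at least $1/2$, and the logarithm of the product is at least $\alpha k(k-1)/2-k\log(2k)$. ∎

**Proof of Lemma 5.** By the union bound,

$$\hat P^\pi_s(E_Z)\le\sum_{j<L}\sum_{x\in Z}\hat P^\pi_s(x_j=x\text{ and }x_0,\dots,x_j\text{ is affordable}).\tag{9}$$

In an $n$-narrow model at most $nL|A|$ choices of $(j,x)$ are reachable. For each, take a deterministic policy that maximises the corresponding probability in (9). One exists because the decision tree is finite. These policies are the required scouts.

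In a contextual MDP, use one scout for each step $j$, local state $z$ and action $a$. If step $j$ lies in a later round, the scout is greedy until that round begins. In the round containing step $j$, having seen its context, the scout maximises the probability of playing $(z,a)$ at step $j$ on an affordable path.

Greedy actions have zero apparent gap, and the context of that round has the same law under all policies. The scout therefore maximises the term in (9) for every context simultaneously. The events for different contexts are disjoint, so their sum over the contexts whose pair lies in $Z$ is at most the scout's probability of $E_Z$. Summing over $(j,z,a)$ completes the proof. ∎

## D Constants

| Constant | Definition | Role |
|---|---|---|
| $H$ | $1/(1-\gamma)$ | largest possible value |
| $X$ | $H/\epsilon$ | inverse relative accuracy |
| $B$ | Definition 1 | cost of an error relative to an abstention |
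| $K$ | Definition 3 | number of scouts |
| $\theta$ | $\epsilon/(16X)$ | slack in value estimates |
| $L$ | $\lceil H\log(H/\theta)\rceil$ | length of a run |
| $\rho$ | $\theta/(2HL)$ | probability of starting a run or feeding a transition |
| $\epsilon'$ | $(1/\epsilon+1/H)^{-1}$ | bound on the expected loss of a run |
| $p_2$ | $\rho\theta/(2H)$ | rate of progress at exposed times |
| $p_1$ | $\rho p_2/(50KXB)$ | rate of progress at pessimistic times |
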